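# Exchangeable particle Gibbs for exact and time-discretised Markov jump processes: detailed balance and the order of the spectral gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian inference for a partially observed reaction network requires samples of the path of a latent Markov jump process (MJP). Yang, Chapman and Sherlock (2026) proposed an exchangeable particle Gibbs (xPG) sampler for the tau-leap approximation of the MJP and proved that it satisfies detailed balance. This paper strengthens their theorem in two ways. First, we construct xPG for the exact process, with their algorithm as the tau-leap case, and prove reversibility, positivity and a quantitative comparison inequality for every non-explosive network. Second, we determine the rate of convergence for closed networks of $d$ weakly coupled regions with informative, positive likelihoods. For every number of proposals $M$ and every refreshment probability $\delta$,
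$$c\,\delta\min\{1,Me^{-C\delta d}\}\le \mathrm{Gap}\le C\,\delta\min\{1,Me^{-c\delta d}\}.$$
The best efficiency per particle therefore has order exactly $1/d$, whereas that of standard particle Gibbs is exponentially small. We also treat strong coupling, exact observations and networks with unboundedly many events.

## 1 Introduction

Epidemics and chemical systems are often modelled as reaction networks whose state follows a Markov jump process. When the state is observed with noise at finitely many times, the latent path can be updated by particle Gibbs (Andrieu et al., 2010). Its convergence is well understood in fixed dimension (Chopin and Singh, 2015; Andrieu et al., 2018; Karjalainen et al., 2023). For product models, however, Finke and Thiery (2023) showed that it stops moving unless the number of particles grows exponentially with the dimension.

One remedy is to propose particles close to the reference path. Malory (2021) and Finke and Thiery (2023) do this with Gaussian noise. The latter prove that acceptance rates and expected squared jumps have non-trivial high-dimensional limits. These are one-step quantities, and they give no lower bound on the spectral gap.

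Yang et al. (2026) carried exchangeable particle Gibbs (xPG) over to Poisson noise. Their Theorem 1 establishes detailed balance for the tau-leap approximation, and their experiments show large gains over particle Gibbs. Two questions remain:

- Can the discretisation be removed? They leave this for future research.
- How fast does the chain converge, and is it provably faster than particle Gibbs?

We answer the first question for all non-explosive networks (Theorem 1). We answer the second for weakly coupled closed networks, with upper and lower bounds of the same form for all tunings (Theorem 2). We know of no earlier lower bound on the spectral gap of xPG for a reaction network.

Several ingredients come from earlier work. Exchangeable proposals built on a shared core go back to Tjelmeland (2004), and the thinned Poisson core is that of Yang et al. (2026). Corenflos and Särkkä (2023) observed that the Gaussian sampler is an ordinary conditional particle filter given an auxiliary variable, and we take the same view. Coupled exact jump paths have been used as Metropolis–Hastings proposals by Pooley et al. (2015) and Xu (2026). The idealised form of our sampler is a Poisson analogue of the field dynamics of Chen et al. (2021).

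For multiproposal samplers without resampling, Carigi et al. (2026) study mixing under Gaussian priors, and Pozza and Zanella (2024) show that extra proposals give at most a logarithmic gain on log-concave targets. The standard comparison between a hybrid Gibbs sampler and its ideal version uses the worst value of the auxiliary variable (Andrieu et al., 2018; Qin et al., 2023). Combined with the known bounds for particle Gibbs, it gives only an exponentially small lower bound here. Our proof averages over the core instead.

Section 2 gives the background. Section 3 presents the algorithm, the two main theorems and their consequences for tuning. Section 4 covers examples and extensions, and Section 5 discusses limitations. The proofs are in the appendices.

### 1.1 Notation

We write $a:b=\{a,\dots,b\}$, and $|\cdot|$ denotes cardinality or Lebesgue measure. The following symbols are reserved.

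- $L$, $t_{0:L}$: the number of observations, and the times $0=t_0<t_1<\dots<t_L=T$.
- $M\ge1$: the number of proposed particles.
- $\delta\in(0,1]$: the refreshment probability; $\delta=1$ gives particle Gibbs.
- $d$: the number of regions.
- $c,C$: positive constants which may change from line to line and never depend on $d$, $M$ or $\delta$.

The rate parameters are fixed throughout, as in Theorem 1 of Yang et al. (2026).

## 2 Background

### 2.1 Reaction networks and Markov jump processes

Let $\mathcal R$ be a finite set of reactions, and fix the initial state. A *path* $x$ is a finite set of events $(t,r)\in(0,T]\times\mathcal R$ with distinct times. It determines the species counts $x_t$. Reaction $r$ occurs with a measurable, time-integrable intensity $\lambda_r(t;x)$ that depends only on the events before $t$.

Given hazards $h_r$, the exact MJP has $\lambda_r(t;x)=h_r(x_{t-})$. Its tau-leap approximation has $\lambda_r(t;x)=h_r(x_{k\tau})$ for $t\in(k\tau,(k+1)\tau]$. A boundary rule, such as suppressing events that would make a count negative, is another choice of $\lambda$. We treat all these cases together.

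We use the usual Poisson embedding (e.g. Brémaud and Massoulié, 1996). Let $\xi$ be a unit-rate Poisson process on $(0,T]\times\mathcal R\times(0,\infty)$, and call the last coordinate of a point its *mark*. Put
$$A(x)=\{(t,r,u):u\le\lambda_r(t;x)\}.$$
The path *driven by* $\xi$ is built forwards in time: a point becomes an event when its mark is at most the current intensity. We assume that this almost surely gives a finite path, and write $P$ for its law.

### 2.2 Hidden Markov model

The observation at $t_\ell$ has likelihood $g_\ell(x)\ge0$, a function of the path up to $t_\ell$. With $G=\prod_{\ell=1}^Lg_\ell$ and $0<P(G)<\infty$, the posterior is
$$\pi(dx)=G(x)P(dx)/P(G).$$

### 2.3 Particle Gibbs

Suppose that Markov kernels $P_\ell$ extend a path from $t_{\ell-1}$ to $t_\ell$. The *conditional particle filter* with reference $x$ holds particle $0$ equal to $x$. At stage $1$, particles $1:M$ are independent draws from $P_1$. At stage $\ell>1$, each of them independently selects an ancestor from $0:M$ with probability proportional to $g_{\ell-1}$ and extends it by $P_\ell$. The output is a terminal particle selected with probability proportional to $g_L$.

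For any kernels and non-negative weights, the resulting Markov kernel is reversible with respect to the corresponding posterior and is a positive semidefinite operator (Andrieu et al., 2018, Theorem 1(a)).

## 3 xPG for exact and discretised MJPs

### 3.1 Main ideas

Retain each point of $\xi$ independently with probability $1-\delta$. We call the retained set $\zeta$ the *core*. The other points form an independent Poisson process of rate $\delta$. All the particles will share the core, and each will replace the other points by fresh ones. This requires the law of the core given the path.

**Lemma 1.** *Given that the path driven by $\xi$ is $x$, the core has the following law $R(x,\cdot)$. Each event $(t,r)$ of $x$ is independently retained with probability $1-\delta$ and given a mark uniform on $(0,\lambda_r(t;x)]$. An independent Poisson process of rate $1-\delta$ on the complement of $A(x)$ is then added.*

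### 3.2 The exchangeable conditional particle filter

**Algorithm 1** (one xPG update from $x$).

1. Draw $\zeta\sim R(x,\cdot)$.
2. Let $P_\ell$ drive a path over $(t_{\ell-1},t_\ell]$ by the union of $\zeta$ and a fresh Poisson process of rate $\delta$.
3. Return the output of the conditional particle filter with these kernels and reference $x$.

Only finitely many points have to be generated. In the exact MJP, the intensities $\lambda_r^{(m)}$ of the $M+1$ particles are constant between events and resampling times. The added core points that can affect some particle arrive at rate $(1-\delta)(\max_m\lambda_r^{(m)}-\lambda_r^{(0)})$, and particle $m\ge1$ has fresh events at rate $\delta\lambda^{(m)}_r$. The system can thus be simulated event by event.

For the tau-leap, fix a reaction and a time step in which the reference has count $N^{(0)}$ and particle $m$ has mean count $\mu^{(m)}$. Consider the number of core points with $\tau u\le\mu$. It is $\mathrm{Bin}(N^{(0)},1-\delta)$ at $\mu=\mu^{(0)}$, is obtained by binomial thinning for smaller $\mu$, and has Poisson increments of rate $1-\delta$ for larger $\mu$. The fresh points add a $\mathrm{Pois}(\delta\mu^{(m)})$ count. The reaction counts therefore evolve exactly as in Section 3.1.1 of Yang et al. (2026).

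Let $\mathsf K$ be the kernel of Algorithm 1, and write
$$\mathcal E(f)=\tfrac12\int\pi(dx)\mathsf K(x,dx')\{f(x')-f(x)\}^2 .$$
Unless stated otherwise, $X\sim\pi$ and $\zeta\sim R(X,\cdot)$. For $s\in0:L$, let $Z^{(s)}$ follow the reference until $t_s$ and then be extended by $P_{s+1},\dots,P_L$. Put $\bar g_\ell=g_\ell/g_\ell(x)$ and
$$\mathcal Z=\mathbb E\Big[\prod_\ell\bar g_\ell(Z^{(0)})\,\Big|\,x,\zeta\Big],\qquad V=\max_{s,\ell}\mathbb E\big[\bar g_\ell(Z^{(s)})^{2L}\,\big|\,x,\zeta\big],\qquad W(x,\zeta)=1+\frac{5^LV}{M\mathcal Z^2}.$$
The value $W=\infty$ is allowed. Lemma 1 and the next theorem are proved in Appendix A.

**Theorem 1.** *For every model of Section 2 and all $M$ and $\delta$, the kernel $\mathsf K$ satisfies detailed balance with respect to $\pi$ and is positive semidefinite. Moreover, for $f\in L^2(\pi)$,*
$$\frac12\,\mathbb E\left[\frac{\{f(X)-\mathbb E[f(X)\mid\zeta]\}^2}{W(X,\zeta)}\right]\le\mathcal E(f)\le\mathbb E\operatorname{Var}\{f(X)\mid\zeta\}.\tag{1}$$

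**Remark 1.** The proof also covers the random initial states of Yang et al. (2026). Include their initial core in $\zeta$, and let $P_1$ first draw the initial state given that core.

### 3.3 Properties

#### 3.3.1 Efficiency metric

The spectral gap is $\mathrm{Gap}=\inf_f\mathcal E(f)/\operatorname{Var}_\pi f$. By positivity, the chain converges in $L^2(\pi)$ at rate $1-\mathrm{Gap}$.

The integrated autocorrelation time $\mathrm{IACT}(f)$ is the mean of $(1+y)/(1-y)$ under the normalised spectral measure of $f-\pi(f)$. This measure lives on $[0,1-\mathrm{Gap}]$, so, using Jensen's inequality for the second bound,
$$\frac{\mathrm{Gap}}2\le\frac1{\mathrm{IACT}(f)}\le\frac{\mathcal E(f)}{\operatorname{Var}_\pi f}.\tag{2}$$
Following Yang et al. (2026), we take $M$ as the cost of an iteration and set $\mathrm{Eff}=\inf_f\{M\cdot\mathrm{IACT}(f)\}^{-1}$. The infimum may be over any family of test functions containing the $f_j$ of Assumption 2 below.

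#### 3.3.2 The spectral gap

Suppose that the reactions are divided among $d$ regions, with at most $v$ reactions in each. Write $x^j$ for the events in region $j$ and $x^{-j}$ for the rest. A path is *possible* if all its events have positive intensity.

**Assumption 1.**

1. The regions are the vertices of a graph of maximum degree at most $\Delta$. The intensities in a region are at most $\Lambda$ and depend only on that region and its neighbours. Changing the paths of the neighbours multiplies them by a factor in $[e^{-\eta},e^{\eta}]$.
2. No possible path has more than $B$ events in one region.
3. $g_\ell(x)=\prod_jg^j_\ell(x^j)$, where $1\le g_\ell^j\le\kappa$.

We call a network *closed* if part 2 holds. Since weights can be rescaled, part 3 only asks that each regional likelihood be bounded above and away from zero. Put $G^j=\prod_\ell g_\ell^j$. The upper bound also needs the data to be informative and the early states to be uncertain.

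**Assumption 2.** There is $\sigma>0$ such that, for every $j$, $\operatorname{Var}_\pi G^j\ge\sigma$ and some $[0,1]$-valued function $f_j$ of the state of region $j$ at $t_1$ has $\operatorname{Var}_\pi f_j\ge\sigma$.

Our main result is proved in Appendix B.

**Theorem 2.** *There are $\eta_0,c,C>0$, depending only on $(\Delta,v,\Lambda,B,\kappa,L,T,\sigma)$, with the following property. If Assumptions 1 and 2 hold with $\eta\le\eta_0$, then for all $d\ge1$, $M\ge1$ and $\delta\in(0,1]$,*
$$c\,\delta\min\{1,Me^{-C\delta d}\}\le\mathrm{Gap}\le\min_j\frac{\mathcal E(f_j)}{\operatorname{Var}_\pi f_j}\le C\,\delta\min\{1,Me^{-c\delta d}\}.$$
*The lower bound does not require Assumption 2.*

The same constants serve for the exact process and for every step size $\tau$.

### 3.4 Tuning particle Gibbs and xPG

**Corollary 1.** *Under the conditions of Theorem 2:*

1. *For each $M$, $\sup_\delta\mathrm{Gap}$ has order $\min\{1,\log(M+1)/d\}$, uniformly in $M$ and $d$.*
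2. *$\sup_{\delta,M}\mathrm{Eff}$ has order $1/d$. As $d\to\infty$, a sequence of tunings attains this order if and only if $M$ stays bounded and $\delta d$ stays bounded away from $0$ and $\infty$.*
3. *Particle Gibbs has $\mathrm{Eff}\le Ce^{-cd}$ for every $M$.*

*Proof.* For the lower bound in part 1, take $\delta=\min\{1,\log(M+1)/(Cd)\}$. For the upper bound, note that if $c\delta d>2\log(M+1)$ then $\delta Me^{-c\delta d}\le\delta e^{-c\delta d/2}\le2/(cd)$.

By (2), with $a=\delta d$,
$$c\,a\min\{M^{-1},e^{-Ca}\}\le d\cdot\mathrm{Eff}\le C\,a\min\{M^{-1},e^{-ca}\}.$$
Parts 2 and 3 follow. ∎

Yang et al. (2026) found numerically that the best $\delta$ falls as $d$ grows. Part 2 gives the rate of this fall in our setting.

The empty path has posterior mass at least $e^{-Cd}$. A chain started there is within $e^{Cd}(1-\mathrm{Gap})^n$ of $\pi$ in total variation after $n$ iterations. With $\delta=1/d$ and any $M$, it therefore mixes in $O(d^2)$ iterations.

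## 4 Examples and extensions

### 4.1 SIR and SEIR

Let each region have population $N$, and let the infection hazard in region $j$ be
$$S_j\Big(\alpha+\frac\beta N\sum_ka_{jk}I_k\Big).$$
Here $\alpha>0$ is a background infection rate, $a_{jj}=1$, and the other $a_{jk}\ge0$ are supported on a graph of bounded degree. The first two parts of Assumption 1 hold with $\eta=(\beta/\alpha)\max_j\sum_{k\ne j}a_{jk}$, and with $B=2N$ for SIR or $B=3N$ for SEIR. This applies to the exact process, and to the tau-leap with events out of an empty compartment suppressed.

### 4.2 Strong coupling and exact observations

With strong coupling, the posterior itself may be hard to explore one region at a time. We then compare xPG with the ideal Gibbs sampler which redraws the whole path of a randomly chosen region from its exact conditional law. That sampler has gap $\gamma/d$, where $\gamma$ is the largest constant such that
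$$\gamma\operatorname{Var}_\pi f\le\sum_j\mathbb E\operatorname{Var}\{f(X)\mid X^{-j}\}\quad\text{for all }f\in L^2(\pi).$$

**Theorem 3.** *Replace part 1 of Assumption 1 by the following condition. All intensities are at most $\Lambda$. Changing $x^j$ multiplies those of region $i\ne j$ by a factor in $[e^{-\eta_{ij}},e^{\eta_{ij}}]$, where $\sum_{i\ne j}\eta_{ij}\le\eta$ for some finite $\eta$. Let $\delta\le1/(2Md)$.*

1. *We have $\mathrm{Gap}\ge c\gamma\delta$.*
2. *Allow $g_\ell^j$ to take values in $\{0\}\cup[1,\kappa]$. Suppose that each region, simulated with the others frozen at any possible paths, has $G^j>0$ with probability at least $\sigma>0$. Then $\mathrm{Gap}\ge c\gamma\delta^{2B}$.*

*Here $c$ depends only on $(v,\Lambda,B,\kappa,L,T,\sigma,\eta)$. If part 1 of Assumption 1 holds with $\eta$ small enough, then $\gamma\ge1/2$ in both cases.*

For fixed $M$ and positive likelihoods, xPG with $\delta=1/(2Md)$ thus has at least a constant fraction of the ideal sampler's gap, on any graph and at any fixed coupling strength. Under weak coupling, its inverse gap is polynomial in $d$ even for exact observations.

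### 4.3 SIS

An SIS region can have arbitrarily many events. The next result shows that the efficiency bound survives for independent regions, although the gap bound can fail. It is proved, together with Theorem 3, in Appendix C.

**Proposition 1.**

1. *Take $d$ independent copies of a network with a finite expected number of events, and suppose that part 3 of Assumption 1 holds. Then every non-constant $f\in L^2(\pi)$ depending on a single region has*
$$\mathrm{IACT}(f)\le C\delta^{-1}\big(1+e^{C\delta d}/M\big).$$
2. *Take $d$ independent tau-leap SIS models with uncapped counts and with hazards set to zero when $I\notin1:N$. Let $L=1$ and $I_0\in\mathcal W\subset1:(N-1)$. Let each regional likelihood be $1$ if $I_T\in\mathcal W$ and $\epsilon\in[0,1)$ otherwise. Then $\mathrm{Gap}\le M\epsilon^d$ for every $\delta<1$.*

Taking $\epsilon>0$ shows that closedness cannot simply be dropped from Theorem 2. Taking $\epsilon=0$ shows that xPG can satisfy detailed balance and have no spectral gap at all.

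## 5 Discussion

We have extended the detailed balance theorem of Yang et al. (2026) to exact MJPs and turned it into a rate of convergence. For weakly coupled closed networks, correlating the particles reduces the number of particle simulations per effective sample from exponential in $d$ to linear in $d$. No tuning of xPG improves this order.

The results have limits. Our constants deteriorate exponentially with the number of observations and the size of a region, and $\eta_0$ is correspondingly small. The bounds therefore describe scaling in $(d,M,\delta)$ and do not give numerical tuning values. The epidemic experiments of Yang et al. (2026) have no background infection, and their likelihoods can vanish. Theorem 1 covers those models, but Theorem 2 does not. We do not claim that the exponent $2B$ in Theorem 3 is optimal, and we have not analysed backward sampling or the parameter update.

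## References

Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B* 72, 269–342.

Andrieu, C., Lee, A. and Vihola, M. (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli* 24, 842–872.

van den Berg, J. and Maes, C. (1994). Disagreement percolation in the study of Markov fields. *Ann. Probab.* 22.

Brémaud, P. and Massoulié, L. (1996). Stability of nonlinear Hawkes processes. *Ann. Probab.* 24.

Carigi, G., Glatt-Holtz, N. E., Mondaini, C. F. and Senn, G. (2026). On the mixing properties of some preconditioned multiproposal Markov chain Monte Carlo algorithms. arXiv:2607.04466.

Cérou, F., Del Moral, P. and Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Stat.* 47.

Chen, X., Feng, W., Yin, Y. and Zhang, X. (2021). Rapid mixing of Glauber dynamics via spectral independence for all degrees. *FOCS 2021*.

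Chopin, N. and Singh, S. S. (2015). On particle Gibbs sampling. *Bernoulli* 21.

Corenflos, A. and Särkkä, S. (2023). Auxiliary MCMC samplers for parallelisable inference in high-dimensional latent dynamical systems. arXiv:2303.00301.

Dobrushin, R. L. (1970). Prescribing a system of random variables by conditional distributions. *Theory Probab. Appl.* 15.

Finke, A. and Thiery, A. H. (2023). Conditional sequential Monte Carlo in high dimensions. *Ann. Statist.* 51.

Karjalainen, J., Lee, A., Singh, S. S. and Vihola, M. (2023). Mixing time of the conditional backward sampling particle filter. arXiv:2312.17572.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press.

Malory, S. (2021). *Bayesian Inference for Stochastic Processes.* PhD thesis, Lancaster University.

Pooley, C. M., Bishop, S. C. and Marion, G. (2015). Using model-based proposals for fast parameter inference on discrete state space, continuous-time Markov processes. *J. R. Soc. Interface* 12.

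Pozza, F. and Zanella, G. (2024). On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174.

Qin, Q., Ju, N. and Wang, G. (2023). Spectral gap bounds for reversible hybrid Gibbs chains. arXiv:2312.12782.

Tjelmeland, H. (2004). Using all Metropolis–Hastings proposals to estimate mean values. Technical report, NTNU.

Xu, Z. (2026). Information–computation inversion in pseudo-marginal MCMC. arXiv:2608.19718.

Yang, L., Chapman, L. A. C. and Sherlock, C. (2026). Scalable Bayesian inference for time-discretised Markov jump processes via exchangeable particle Gibbs. arXiv:2611.05232.

## Appendix A. Justification for xPG

### A.1 Proof of Lemma 1

Let $\mathfrak m$ be the measure on paths which sums over the number of events and their reactions, and integrates over their ordered times. The path $X$ driven by $\xi$ equals $x=\{(t_k,r_k)\}_k$ exactly when $\xi\cap A(x)$ consists of one point above each event of $x$.

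Sum over the tuples of points of $\xi$ that could form this intersection, and apply the multivariate Mecke equation (Last and Penrose, 2017, Theorem 4.4). For $\psi\ge0$ this gives
$$\mathbb E\,\psi\big(\xi\cap A(X),\xi\setminus A(X)\big)=\int\mathfrak m(dx)\,e^{-|A(x)|}\int du\;\mathbb E\,\psi\big(\{(t_k,r_k,u_k)\}_k,\ \xi\setminus A(x)\big),$$
where $u_k$ ranges over $(0,\lambda_{r_k}(t_k;x)]$. Hence $P$ has $\mathfrak m$-density
$$p(x)=e^{-|A(x)|}\prod_{(t,r)\in x}\lambda_r(t;x).\tag{3}$$
Also, given $X=x$, the marks of its events are independent and uniform, and $\xi\setminus A(x)$ is an independent unit-rate Poisson process. Thinning gives the lemma. ∎

### A.2 Proof of Theorem 1

**Reversibility, positivity and the upper bound.** By Lemma 1, the law of $(X,\zeta)$ is the prior joint law weighted by $G(X)$. Under the prior, $X$ given $\zeta$ is generated by $P_1,\dots,P_L$. So the posterior law $\pi^\zeta$ of $X$ given $\zeta$ is the target of the filter in step 3 of Algorithm 1.

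By Section 2.3, the kernel $\mathsf K^\zeta$ of this filter is self-adjoint and positive on $L^2(\pi^\zeta)$. Since
$$\langle f,\mathsf Kh\rangle_\pi=\mathbb E\langle f,\mathsf K^\zeta h\rangle_{\pi^\zeta},$$
the same is true of $\mathsf K$ on $L^2(\pi)$. Positivity also gives $\langle f,(I-\mathsf K^\zeta)f\rangle_{\pi^\zeta}\le\operatorname{Var}_{\pi^\zeta}f$, which proves the upper bound in (1).

**A first-moment identity.** Fix $(x,\zeta)$, and let $x_\ell^{(0:M)}$ be the particles at stage $\ell$. Let $\Gamma_0$ be the unit mass at the empty path and $Y_0=1$. Define
$$\Gamma_\ell(\varphi)=\frac{Y_{\ell-1}}M\sum_{m=0}^M\bar g_\ell(x_\ell^{(m)})\varphi(x_\ell^{(m)}),\qquad Y_\ell=\Gamma_\ell(1).$$
Given the past, the proposed particles at stage $\ell$ are i.i.d. with law $\Gamma_{\ell-1}P_\ell/Y_{\ell-1}$. The output $X'$ has conditional law $\Gamma_L/Y_L$.

Call a particle *free* if neither it nor any of its ancestors has index $0$. Let $\Gamma^*_\ell$ be the part of $\Gamma_\ell$ carried by free particles, with $\Gamma_0^*=\Gamma_0$. Put $Q_\ell(z,dy)=P_\ell(z,dy)\bar g_\ell(y)$. The conditional mean of $\Gamma_\ell^*$ given the past is $\Gamma_{\ell-1}^*Q_\ell$. Therefore
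$$\mathbb E\big[Y_L\mathbf 1\{X'\text{ free}\}\varphi(X')\big]=\mathbb E\,\Gamma^*_L(\varphi)=\mathbb E\Big[\varphi(Z^{(0)})\frac{G(Z^{(0)})}{G(x)}\Big]=\mathcal Z\,\pi^\zeta(\varphi).\tag{4}$$
Take $\varphi=f-f(x)$ and apply the Cauchy–Schwarz inequality:
$$\mathcal Z^2\{\pi^\zeta(f)-f(x)\}^2\le\mathbb E[Y_L^2]\;\mathbb E\{f(X')-f(x)\}^2.$$
The lower bound in (1) follows once we show that $\mathbb EY_L^2\le\mathcal Z^2+5^LV/M$.

**The second moment.** We use a two-lineage expansion of the kind in Cérou et al. (2011) and Andrieu et al. (2018). Let $J_\ell$ be the kernel sending every path to the reference at stage $\ell$, and let
$$Q^{(2)}_\ell\Phi(z,z')=\int P_\ell(z,dy)\,\bar g_\ell(y)^2\,\Phi(y,y).$$
Expand $\Gamma_\ell\otimes\Gamma_\ell$ over pairs of indices. The $M(M-1)\le M^2$ pairs of distinct proposed particles are conditionally independent, and $\bar g_\ell(x)=1$. Hence, as measures,
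$$\mathbb E[\Gamma_\ell^{\otimes2}\mid\text{past}]\le\Gamma_{\ell-1}^{\otimes2}\big\{(Q_\ell+M^{-1}J_\ell)^{\otimes2}+M^{-1}Q_\ell^{(2)}\big\}.$$
Iterating bounds $\mathbb EY_L^2$ by a sum of $5^L$ terms. The term which uses $Q_\ell\otimes Q_\ell$ at every stage equals $\mathcal Z^2$.

Every other term is at most $M^{-1}\mathbb E\prod_\ell\bar g_\ell(y_\ell)\bar g_\ell(y'_\ell)$ for some Markov chain of pairs $(y_\ell,y_\ell')$. At each stage, a coordinate of this chain is extended by $P_\ell$, jumps to the reference, or copies the other coordinate. By induction, each of $y_\ell$ and $y_\ell'$ has the law of some $Z^{(s)}$ up to $t_\ell$. Hölder's inequality with $2L$ factors bounds the expectation by $V$. ∎

## Appendix B. Justification for the spectral gap bounds

We take $\eta\le1$ throughout, so that the constants do not depend on $\eta$. Put $H=v\Lambda T$. Let $\mathcal N_j$ consist of $j$ and its neighbours, and let $D(z,x)=\{j:z^j\ne x^j\}$.

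Colour the graph with $\chi=\Delta^2+1$ colours so that regions of the same colour are at distance at least three. Within a colour class $U$, the sets $\mathcal N_j$, $j\in U$, are then disjoint.

### B.1 Preliminary lemmas

**Lemma 2.** *Under the prior, $\mathbb E\operatorname{Var}\{\psi(\xi)\mid\zeta\}\ge\frac\delta2\operatorname{Var}\psi(\xi)$ for every square-integrable $\psi$.*

*Proof.* Write $\xi$ as a union of $n=\lceil1/\delta\rceil\le2/\delta$ independent Poisson processes of rate $1/n$. By the Efron–Stein inequality and symmetry, $\operatorname{Var}\psi$ is at most $n$ times the mean conditional variance given $n-1$ of them. The core can be obtained by thinning those $n-1$ processes, so conditioning on it leaves at least as much variance. ∎

By Assumption 1, whether $x^j$ is possible does not depend on $x^{-j}$. The possible paths thus form a product space, on which we now work. The density (3) factorises over regions as $p=\prod_jp_j$, and likewise $R(x,\cdot)=\bigotimes_jR_j(x,\cdot)$. Both $p_j$ and $R_j$ depend only on the paths in $\mathcal N_j$.

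For fixed $x^{-j}$, we use three laws for region $j$:

- $P^j$ has density $p_j(\cdot,x^{-j})$. It describes region $j$ simulated with the other regions frozen.
- $\tilde\pi_j$ is proportional to $G^jP^j$.
- $\pi_j$ is the posterior law of $X^j$ given $X^{-j}=x^{-j}$.

For a regional path $\omega$, let $\partial\omega$ be $\omega$ without its last event, with $\partial\emptyset=\emptyset$.

**Lemma 3.**

1. *Any two of the laws $\pi_j$ and $\tilde\pi_j$, at any values of $x^{-j}$, have density ratio in $[e^{-C\eta},e^{C\eta}]$.*
2. *The image of $\pi_j$ under $\partial$ is at most $C\pi_j$, and $\operatorname{Var}_{\pi_j}f\le C\pi_j\{(f-f\circ\partial)^2\}$.*
3. *If $\eta$ is small enough, then $\operatorname{Var}_\pi f\le2\sum_U\mathbb E\operatorname{Var}\{f(X)\mid X^{U^c}\}$, where the sum is over colour classes.*

*Proof.* For part 1, changing the neighbours of $i$ multiplies $p_i$ by a factor within $e^{\pm\eta(B+H)}$. The claim follows because $\pi_j$ has density proportional to $G^j\prod_{i\in\mathcal N_j}p_i$.

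For part 2, appending a last event multiplies this density by at most $\Lambda e^H\kappa^Le^{\Delta\eta(B+H)}$. Integrating over the event gives the first claim. Since $\partial^B\omega=\emptyset$,
$$\{f(\omega)-f(\emptyset)\}^2\le B\sum_{k=0}^{B-1}\{f(\partial^k\omega)-f(\partial^{k+1}\omega)\}^2.$$
Integrate, and apply the first claim $k$ times to the $k$th term.

Part 3 is Dobrushin's (1970) argument. Let $\Pi$ choose a colour class uniformly and redraw its regions, which are conditionally independent, from their conditional laws. Take two states differing only in region $k$. They can be made equal when the colour of $k$ is chosen. Otherwise, only the at most $\Delta^2$ other regions within distance two of $k$ can have different conditional laws. By part 1, each can be coupled to disagree with probability at most $C\eta$.

The expected Hamming distance after one step is therefore at most $1-(1-C\Delta^2\eta)/\chi\le1-1/(2\chi)$. So $\Pi$ contracts Hamming Lipschitz constants by this factor, and for bounded $f$,
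$$\|\Pi^nf-\pi(f)\|_\infty\le2d\|f\|_\infty\{1-1/(2\chi)\}^n.$$
As $\Pi$ is self-adjoint and bounded functions are dense, its gap is at least $1/(2\chi)$. This is the stated inequality. ∎

The next lemma controls how a change spreads between regions. Its proof is a form of disagreement percolation (van den Berg and Maes, 1994).

Fix $x$, an index $s$ and a set $D_0$ of regions. Fix the core in $D_0$ arbitrarily, and let the other regional cores be independent with laws $R_i(x,\cdot)$. Put $Z=Z^{(s)}$. Let $\tilde Z^i$ be built from the same noise as $Z^i$, but with all other regions frozen at $x$. Set
$$F=\{i\notin D_0:Z^i\ne\tilde Z^i\}.$$

**Lemma 4.** *For $i\notin D_0$, $\mathbb P(\tilde Z^i\ne x^i)\le(B+H)\delta$. Given $\theta>1$ and $\varepsilon\in(0,1]$, for all sufficiently small $\eta$,*
$$\mathbb E\,\theta^{|F|}\le e^{\varepsilon(\delta d+|D_0|)},\qquad\mathbb E\,\theta^{|D(Z,x)|}\le e^{C_\theta(\delta d+|D_0|)}.$$

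*Proof.* If every event of $x^i$ is retained and region $i$ has no fresh point with mark at most $\Lambda$, then $\tilde Z^i=x^i$. This proves the first claim.

Call $i$ a *seed* if $i\in D_0$ or $\tilde Z^i\ne x^i$, and let $b_i$ be the probability of this event. Then $\sum_ib_i\le(B+H)\delta d+|D_0|$.

Call $i\notin D_0$ *sensitive* if its noise contains a point $(t,r,u)$ with $t>t_s$, $u\le\Lambda$ and
$$e^{-\eta}\lambda_r(t;\tilde Z^i,x^{-i})\le u\le e^{\eta}\lambda_r(t;\tilde Z^i,x^{-i}).$$
This band is determined by the noise before $t$, and it covers at most a fraction $2\eta$ of any interval $(0,a]$. The noise consists of at most $B$ points at fixed times with independent uniform marks, together with an independent Poisson process of rate at most one. So $i$ is sensitive with probability at most $q=2\eta(B+H)$, which we take to be below one. Whether a region is a seed or is sensitive depends only on its own noise.

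Let $i\in F$, and consider the first time at which $Z^i$ and $\tilde Z^i$ differ. A point of the noise then separates two intensities whose ratio is within $e^{\pm\eta}$, so $i$ is sensitive. As those intensities differ, some neighbour $k$ has $Z^k\ne x^k$ before this time.

In each connected component of $F$, choose the $i$ for which this time is earliest. Its neighbour $k$ either lies in $D_0$ or has $Z^k=\tilde Z^k$ before that time. In both cases $k$ is a seed. Adjoin one such seed for each component of $F$, and call the connected components of the enlarged set *clusters*.

A cluster of size $n$ has $n\ge2$, and at least $n/2$ of its members lie in $F$. It contains a seed $k$ with a sensitive neighbour in the cluster. It therefore contains at least $\max\{1,n/2-1\}\ge n/4$ sensitive regions other than $k$.

For a connected set $S$ of size $n\ge2$, let $E_S$ be the event that $S$ contains a seed and at least $n/4$ other regions that are sensitive. Then $\mathbb P(E_S)\le2^nq^{n/4}\sum_{k\in S}b_k$, and these events are independent for disjoint sets. At most $2^{\Delta n}$ connected sets of size $n$ contain a given vertex, since a breadth-first search identifies such a set from at most $\Delta n$ binary answers. Summing over families of disjoint connected sets gives
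$$\mathbb E\,\theta^{|F|}\le\exp\Big\{\sum_S\theta^{|S|}\mathbb P(E_S)\Big\}\le\exp\Big\{\sum_kb_k\sum_{n\ge2}\big(2^{\Delta+1}\theta q^{1/4}\big)^n\Big\}.$$
The inner sum tends to zero with $\eta$, which proves the bound for $F$.

Finally, every member of $D(Z,x)$ is a seed or lies in $F$. The last bound follows from the Cauchy–Schwarz inequality, the independence of the seeds, and the bound for $F$ with $\theta^2$ in place of $\theta$. ∎

### B.2 Proof of the lower bound in Theorem 2

Part 3 of Assumption 1 gives $\kappa^{-|D(z,x)|}\le\bar g_\ell(z)\le\kappa^{|D(z,x)|}$. Hence $V$ and, by Jensen's inequality, $\mathcal Z^{-2}$ are both at most $\max_s\mathbb E[\kappa^{2L|D(Z^{(s)},x)|}\mid x,\zeta]$. It follows that
$$W(x,\zeta)\le1+\frac{5^L}M\sum_{s=0}^L\mathbb E\big[\kappa^{4L|D(Z^{(s)},x)|}\,\big|\,x,\zeta\big].\tag{5}$$

Lemma 4 controls the mean of $W$, but $W$ may be correlated with the numerator in (1). To deal with this, we build two paths sharing one core in such a way that the core remains typical given both paths.

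**Step 1: a move in one region.** Fix a colour class $U$, condition on $X^{U^c}$, and take $j\in U$. In this step only, $\zeta$, $A(\omega)$ and $R(\omega,\cdot)$ refer to the reactions in $\mathcal N_j$ when region $j$ has path $\omega$. Put $\mu(d\omega,d\zeta)=\pi_j(d\omega)R(\omega,d\zeta)$.

For $\omega\ne\emptyset$, let $E(\omega)$ be the set of cores that omit the last event of $\omega$ and have no point in $A(\omega)\,\triangle\,A(\partial\omega)$. With $C_0=e^{\eta\Delta B+(\Delta+1)H}$, we claim that
$$\delta/C_0\le R(\omega,E(\omega))\le\delta,\qquad\mathbf 1_{E(\omega)}R(\omega,d\zeta)\le C_0\,\delta\,R(\partial\omega,d\zeta).\tag{6}$$
Both statements follow from the product form in Lemma 1:

- Omitting the last event contributes the factor $\delta$. The earlier events of region $j$ have the same intensities under $\omega$ and $\partial\omega$.
- The neighbours have at most $\Delta B$ events. The uniform mark of each lies below both intensities with probability at least $e^{-\eta}$, and there its two densities differ by a factor of at most $e^\eta$.
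- The added Poisson points avoid the symmetric difference with probability at least $e^{-(\Delta+1)H}$ under either law. Outside $A(\omega)\cup A(\partial\omega)$ they have the same distribution.

Let $\mu^-$ be the restriction of $\mu$ to $\{\omega\ne\emptyset,\ \zeta\in E(\omega)\}$, and let $\mu^+$ be its image under $(\omega,\zeta)\mapsto(\partial\omega,\zeta)$. By (6) and Lemma 3(2), $\mu^+\le C_1\delta\mu$ for a constant $C_1$. Put $a=1/(2+2C_1)$. Define a measure $\nu_j$ on triples $(\omega,\zeta,\omega')$ as the sum of

- the image of $a\mu^-$ under $(\omega,\zeta)\mapsto(\omega,\zeta,\partial\omega)$;
- the image of $a\mu^-$ under $(\omega,\zeta)\mapsto(\partial\omega,\zeta,\omega)$;
- the image of $\mu-a\mu^--a\mu^+\ge0$ under $(\omega,\zeta)\mapsto(\omega,\zeta,\omega)$.

This is a probability measure, symmetric in $\omega$ and $\omega'$, whose $(\omega,\zeta)$-marginal is $\mu$. The induced kernel from $\omega$ to $\omega'$ is $\pi_j$-reversible and moves with probability at most $a(\delta+C_1\delta)=\delta/2$. By (6) and Lemma 3(2), its Dirichlet form is at least $c\delta\operatorname{Var}_{\pi_j}$.

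We can therefore write this kernel as $(1-\delta)I+\delta K_j$, where $K_j$ is reversible, holds with probability at least $1/2$, and has gap at least $c$. On mean-zero functions, the spectrum of $K_j$ lies in $[0,1-c]$. Also, given $\omega'=\omega$, the law of $\zeta$ is at most $(1-\delta/2)^{-1}R(\omega,\cdot)\le e^\delta R(\omega,\cdot)$.

**Step 2: averaging over the core.** Draw $X^{U^c}$ from the posterior, and give $X'$ the same paths on $U^c$. Draw independent triples from $\nu_j$, $j\in U$, and draw the cores of the remaining regions from their laws $R_i$. Each $p_i$ and each $R_i$ involves at most one member of $U$. Hence $(X,\zeta)$ and $(X',\zeta)$ both have law $\pi(dx)R(x,d\zeta)$.

Condition on $(X,X')$, and put $D=D(X',X)$ and $D_0=\bigcup_{j\in D}\mathcal N_j$. The cores outside $D_0$ are independent of those inside, and their law is at most $e^{\delta d}\bigotimes_{i\notin D_0}R_i(X,\cdot)$. Write $W=W(X,\zeta)$ and $W'=W(X',\zeta)$. By (5), Lemma 4 and symmetry,
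$$\mathbb E[W+W'\mid X,X']\le2+CM^{-1}e^{C(\delta d+|D|)}.$$
For any number $m$, the Cauchy–Schwarz inequality gives
$$\frac{\{f(X)-f(X')\}^2}{W+W'}\le\frac{\{f(X)-m\}^2}{W}+\frac{\{f(X')-m\}^2}{W'}.$$
Take $m=\pi^\zeta(f)$. By (1), the right-hand side has mean at most $4\mathcal E(f)$. Applying Jensen's inequality given $(X,X')$ on the left yields
$$\mathcal E(f)\ge\frac{c}{1+e^{C\delta d}/M}\;\mathbb E\big[\{f(X)-f(X')\}^2\,\mathbf 1\{|D|\le1+2\delta d\}\big].\tag{7}$$

**Step 3: removing the truncation.** Given $X^{U^c}$, the pair $(X,X')$ can be generated as follows. Include each $j\in U$ in a set $S$ independently with probability $\delta$, and apply $K_S=\bigotimes_{j\in S}K_j$ to $X$. Then $D\subset S$, so the expectation in (7), conditional on $X^{U^c}$, is at least
$$2\,\mathbb E_S\big[\mathbf 1\{|S|\le1+2\delta d\}\,\langle f,(I-K_S)f\rangle\big].$$

Write $f=\sum_{J\subset U}f_J$ for the orthogonal Hoeffding decomposition under $\bigotimes_{j\in U}\pi_j$. Each $K_S$ is a contraction that preserves the component subspaces. For non-empty $J$, fix $j\in J$. Whenever $j\in S$, we have $\langle f_J,(I-K_S)f_J\rangle\ge c\|f_J\|^2$. By Markov's inequality, $\mathbb P(j\in S,\ |S|\le1+2\delta d)\ge\delta/2$.

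The last display is therefore at least $c\delta\operatorname{Var}\{f(X)\mid X^{U^c}\}$. Substitute this into (7), sum over the $\chi$ colours and apply Lemma 3(3):
$$\mathcal E(f)\ge\frac{c\,\delta}{1+e^{C\delta d}/M}\operatorname{Var}_\pi f\ge\frac{c\,\delta}2\min\{1,Me^{-C\delta d}\}\operatorname{Var}_\pi f.\qquad∎$$

### B.3 Proof of the upper bound in Theorem 2

Let $Z=Z^{(0)}$, $D=D(Z,X)$ and $\rho=G(Z)/G(X)$. Lemma 4 with $D_0=\emptyset$ gives $\mathbb Ee^{|D|}\le e^{C\delta d}$. Hence $\mathbb E|D|\le C\delta d$ and $\mathbb E|D|^2\le C(1+\delta d)^2$.

**Step 1: the size of a move.** Given $\zeta$, the paths $X$ and $Z$ are independent. So (1) gives
$$\sum_j\mathcal E(f_j)\le\sum_j\mathbb E\{f_j(X)-f_j(Z)\}^2\le\mathbb E|D|\le C\delta d.\tag{8}$$

**Step 2: the chance of a move.** An output that is not free agrees with the reference up to $t_1$. At each stage, the particles include the reference and the ancestor of any given terminal particle $z$. Therefore $Y_L\ge M^{-L}\max\{1,G(z)/G(X)\}$. By (4) and the Cauchy–Schwarz inequality,
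$$\sum_j\mathcal E(f_j)\le M^L\,\mathbb E\big[|D|\min\{1,\rho\}\big]\le CM^L(1+\delta d)\big(\mathbb E\min\{1,\rho\}\big)^{1/2}.\tag{9}$$

**Step 3: the loss of likelihood.** We show that $\mathbb E\min\{1,\rho\}\le e^{-c\delta d}$. Put $\rho_j=G^j(\tilde Z^j)/G^j(X^j)$ and $u_j=\mathbb E[\rho_j^{1/2}\mid X]$. Lemma 4 gives $|u_j-1|\le C\delta$.

Fix $x^{-j}$, and apply Lemma 1 to region $j$ with the others frozen. Let $\omega$ and $\omega'$ be two prior paths of this frozen model that share a core and have independent fresh noise. Then
$$\tilde\pi_j(u_j)=\frac{\mathbb E\sqrt{G^j(\omega)G^j(\omega')}}{P^j(G^j)}=1-\frac{\mathbb E\operatorname{Var}\{\sqrt{G^j(\omega)}\mid\text{core}\}}{P^j(G^j)}\le1-\frac{\delta}{2\kappa^L}\operatorname{Var}_{P^j}\sqrt{G^j},$$
where the inequality is Lemma 2.

By Lemma 3(1), the posterior marginal of $X^j$ is at most $CP^j$. Assumption 2 therefore gives $\sigma\le C\operatorname{Var}_{P^j}G^j\le4C\kappa^L\operatorname{Var}_{P^j}\sqrt{G^j}$. Thus $\tilde\pi_j(u_j)\le1-2c_1\delta$ for a constant $c_1>0$.

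Lemma 3(1) also gives $|\pi_j(u_j-1)-\tilde\pi_j(u_j-1)|\le C\eta\delta$. Hence $\pi_j(u_j)\le e^{-c_1\delta}$ when $\eta$ is small. Given $X^{U^c}$, the variables $\rho_j$, $j\in U$, are independent, so
$$\mathbb E\prod_{j\in U}\rho_j^{1/2}\le e^{-c_1\delta|U|}.$$

Now $\rho\le\kappa^{L|F|}\prod_j\rho_j$, and Lemma 4 gives $\mathbb E\kappa^{L|F|/2}\le e^{c_1\delta d/2}$ for small $\eta$. Hölder's inequality with $\chi+1$ factors yields
$$\mathbb E\min\{1,\rho\}\le\mathbb E\rho^{1/(2\chi+2)}\le\Big(\mathbb E\kappa^{L|F|/2}\prod_U\mathbb E\prod_{j\in U}\rho_j^{1/2}\Big)^{1/(\chi+1)}\le e^{-c\delta d}.$$

**Step 4: conclusion.** Since $\sum_j\operatorname{Var}_\pi f_j\ge\sigma d$, the minimum in Theorem 2 is at most $(\sigma d)^{-1}\sum_j\mathcal E(f_j)$.

If $\delta d<1$, then $Me^{-c\delta d}\ge e^{-c}$ and (8) suffices. If $\delta d\ge1$, then (8) and (9) bound the minimum by $C\delta\min\{1,M^Le^{-c\delta d}\}$. Because $\min\{1,y\}\le y^{1/L}$, this is at most $C\delta\min\{1,Me^{-c\delta d/L}\}$. ∎

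## Appendix C. Justification for the extensions

### C.1 Proof of Theorem 3

Changing $x^j$ multiplies $\prod_{i\ne j}p_i$ by a factor within $e^{\pm\eta(B+H)}$. Hence $\pi_j\le C\tilde\pi_j$ at the same $x^{-j}$, and in part 1 the proof of Lemma 3(2) still applies.

Fix $x$ and $j$. Consider the event that, in every region $i\ne j$,

- each event of $x^i$ is retained, with mark at most $e^{-\eta_{ij}}\lambda_r(t;x)$;
- no added core point has mark at most $\min\{\Lambda,e^{\eta_{ij}}\lambda_r(t;x)\}$;
- no particle has a fresh point with mark at most $\Lambda$.

Its probability is at least $(1-\delta)^{Bd}e^{-\eta(B+H)}e^{-MH\delta d}\ge c$. On this event, every particle agrees with $x$ outside region $j$, whatever happens inside it. In particular $Y_L\le(2\kappa)^L$.

Conditioning on the absence of fresh points from a fixed set leaves the fresh processes independent and identically distributed across particles. So (4) applies to the conditioned filter. If $P'$ is the conditioned law of region $j$ of $Z^{(0)}$, the output in region $j$ therefore has law at least
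$$(2\kappa)^{-L}\kappa^{-L}\,G^j(\omega)P'(d\omega).\tag{10}$$

For part 1, suppose that $x^j\ne\emptyset$. Require in addition that region $j$ retain all its events except the last, and that it have no added or fresh point with mark at most $\Lambda$. This has probability at least $c\delta$ and makes $P'$ the unit mass at $\partial x^j$. So $\mathsf K$ deletes the last event of region $j$, and changes nothing else, with probability at least $c\delta$. Moves in different regions are distinct. Lemma 3(2) then gives
$$\mathcal E(f)\ge c\delta\sum_j\mathbb E\operatorname{Var}\{f(X)\mid X^{-j}\}\ge c\gamma\delta\operatorname{Var}_\pi f.$$

For part 2, require instead that region $j$ have no core point with mark at most $\Lambda$. This has probability at least $\delta^Be^{-H}$. Now $P'$ has intensities $\delta\lambda_r$, so $P'\ge\delta^BP^j$ by (3). Also $G^jP^j\ge\sigma\tilde\pi_j\ge c\pi_j$. By (10), $\mathsf K(x,\cdot)$ dominates $c\delta^{2B}$ times the exact Gibbs update of region $j$. Summing over $j$ as before proves part 2.

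For the final claim, Lemma 3(1) remains valid when $G^j$ has zeros. Apply the coupling in Lemma 3(3) on $\prod_j\{G^j>0\}$, with single regions in place of colour classes. The contraction factor is at most $1-1/(2d)$, so $\gamma\ge1/2$. ∎

### C.2 Proof of Proposition 1

For part 1, let $f$ have mean zero and depend only on region $j$. Since $1\le G^j\le\kappa^L$, Lemma 2 and a comparison of prior and posterior densities give
$$\mathbb E\operatorname{Var}\{\varphi(X^j)\mid\zeta^j\}\ge\frac{\delta}{2\kappa^L}\operatorname{Var}_\pi\varphi.$$
We can therefore solve $\varphi-\mathbb E[\mathbb E(\varphi\mid\zeta^j)\mid X^j]=f$. Put $\psi=\varphi(X^j)-\mathbb E(\varphi\mid\zeta^j)$. Then
$$\mathbb E(\psi\mid\zeta)=0,\qquad\mathbb E(\psi\mid X)=f,\qquad\mathbb E\psi^2=\langle\varphi,f\rangle_\pi\le C\delta^{-1}\operatorname{Var}_\pi f.$$
For any $h\in L^2(\pi)$, the Cauchy–Schwarz inequality and (1) give
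$$\langle f,h\rangle_\pi=\mathbb E\big[\psi\{h(X)-\mathbb E(h(X)\mid\zeta)\}\big]\le\{2\,\mathbb E(\psi^2W)\,\mathcal E(h)\}^{1/2}.$$
By the spectral theorem,
$$\mathrm{IACT}(f)\operatorname{Var}_\pi f\le2\sup_h\{2\langle f,h\rangle_\pi-\mathcal E(h)\}\le4\,\mathbb E(\psi^2W).$$

A region $i\ne j$ of $Z^{(s)}$ can differ from $X^i$ only if an event is dropped or a fresh point falls in $A(X^i)$. This has probability at most $\delta\,\mathbb E(|X^i|+|A(X^i)|)\le C\delta$, because both terms have the same finite prior mean. These events are independent over $i$ and independent of $(X^j,\zeta^j)$. So (5) gives $\mathbb E(W\mid X^j,\zeta^j)\le1+Ce^{C\delta d}/M$, and part 1 follows.

For part 2, let $\mathcal A_n$ be the set of paths in which every region has $n$ infections and $n$ recoveries in the last time step, and no other events. Then $\pi(\mathcal A_n)>0$ and $\pi(\mathcal A_n)\to0$.

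Take a reference in $\mathcal A_n$, and consider one region of a proposed particle. If it enters the last step with $I\notin1:N$, it stays outside $\mathcal W$. Otherwise its number of recoveries contains a $\mathrm{Bin}(n,b)$ term, where $(1-\delta)/N\le b\le1-\delta$. Given the state at the start of the step, this term is independent of the rest of the increment. The region therefore ends in $\mathcal W$ with probability $O(n^{-1/2})$.

As $n\to\infty$, all $M$ proposals have weight $\epsilon^d$ with probability tending to one, while the reference has weight one. Hence $\mathsf K(x,\mathcal A_n^c)\le M\epsilon^d+o(1)$ uniformly on $\mathcal A_n$. Testing the gap on the indicator of $\mathcal A_n$ gives $\mathrm{Gap}\le M\epsilon^d$. ∎
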